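\documentclass[11pt]{amsart}
\usepackage{amssymb,mathtools,enumerate,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\rU}{\mathrm{U}}
\newcommand{\ks}{k^{stop}}

\begin{document}
\title[Sinkhorn algorithm on $0/1$ tensors]{The doubly exponential rate of the\\ Sinkhorn algorithm on $0/1$ tensors}
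\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $d$-mode tensors with entries $0$ and $1$ and sides at most $n$, which can be scaled exactly to uniform marginals. On these tensors the greedy and the cyclic Sinkhorn algorithms converge geometrically. We show that for $d\ge3$ the worst rate $\rho$ is doubly exponentially close to $1$: as $nd\to\infty$ the number $\log\log\frac1{1-\rho}$ has order $nd\log d$, and as $d\to\infty$ it is asymptotic to $\frac12(n-1)d\log d$. We also estimate from both sides the best constant $F$ in a bound $F\varepsilon^{-\sigma}$ on the number of steps needed to reach marginal error $\varepsilon$. This constant is polynomial in $n,d$ for $\sigma=2$, exponential for $1\le\sigma<2$, and doubly exponential for $0<\sigma<1$. The lower bounds on the number of steps hold for every order of the modes.
\end{abstract}

\keywords{Scaling of nonnegative tensors, Sinkhorn algorithm, rate of convergence, lower bounds, ill-conditioned $0/1$ matrices}
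\subjclass[2020]{15A39, 15A69, 65F35, 65K05, 90C25}
\maketitle

\section{Introduction}\label{sec:intro}

Let $\cA=[a_\omega]$ be a nonzero nonnegative tensor whose cells $\omega$ range over $[n_1]\times\cdots\times[n_d]$, where $[m]=\{1,\ldots,m\}$. Denote by $\s_j(\cA)\in\R^{n_j}$ its vector of slice sums in mode $j$. Throughout, the target marginal $\bp_j$ is the \emph{uniform} probability vector in $\R^{n_j}$. Put $P=(\bp_1,\ldots,\bp_d)$, and let $\rU(P)$ be the set of nonnegative tensors with these marginals. For $X=(\x_1,\ldots,\x_d)$ with columns $\x_j\in\R^{n_j}$ write
\[
X(\omega)=\sum_{j=1}^d x_{\omega_j,j},\qquad \cA(X)=[a_\omega e^{X(\omega)}].
\]
The tensor $\cA(X)$ is a \emph{scaling} of $\cA$. We call $\cA$ \emph{scalable} if it has a scaling $\cU\in\rU(P)$. This happens exactly when some tensor in $\rU(P)$ has the same support as $\cA$, and then $\cU$ is unique \cite{BR89,FL89,Fri11}.

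The Sinkhorn algorithm (SA) starts from $\cA_0=\cA/\|\cA\|_1$. It obtains $\cA_{k+1}$ from $\cA_k$ by rescaling the slices of one mode $j_k$ so that $\s_{j_k}(\cA_{k+1})=\bp_{j_k}$. The error of a probability tensor $\cV$ is
\[
E(\cV)=\max_{j\in[d]}\|\s_j(\cV)-\bp_j\|_1 .
\]
Let $E_k=E(\cA_k)$, and let $\ks$ be the first $k$ with $E_k<\varepsilon$. The sequence $j_0,j_1,\ldots$ is the \emph{order}. It is \emph{greedy} if $j_k$ attains the maximum in $E_k$, with ties broken by any fixed rule. It is \emph{cyclic} if it repeats $1,\ldots,d$.

Friedland \cite{Fri20} analyzed the greedy SA in his work on tensor optimal transport. His Theorem 3.9, which treats scalable tensors with zero entries, makes two assertions about speed. The iterates converge geometrically, and $\ks=O(n\varepsilon^{-2}\log(\|\cA\|_1/\eta))$, where $n$ is the side and $\eta$ is the least positive entry. The two are far apart, since the first gives $\ks=O(\log(1/\varepsilon))$ for each fixed tensor. It is natural to ask whether the geometric rate admits a useful estimate, or at least whether the exponent $2$ can be lowered, as it can for matrices and for positive tensors.

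We answer these questions for the simplest inputs, in which neither the entries nor the marginals contain a small number. Let $\mathrm S(n,d)$ be the set of scalable $d$-mode tensors with entries in $\{0,1\}$ and all sides $n_j\le n$. For the greedy or for the cyclic order define
\[
\rho(n,d)=\max_{\cA\in\mathrm S(n,d)}\limsup_{k\to\infty}E_k^{1/k},\qquad
F_\sigma(n,d)=\max_{\cA\in\mathrm S(n,d)}\ \sup_{0<\varepsilon<1}\varepsilon^\sigma\ks .
\]
Thus $\rho$ is the worst rate, and $F_\sigma$ is the least constant for which $\ks\le F_\sigma\varepsilon^{-\sigma}$ always holds. Put
\[
N=d(n-1),\qquad D=(64d)^{N/2}.
\]

\begin{theorem}\label{main}
There are absolute constants $c,N_0>0$ and numbers $h=h(n,d)$, defined for $n\ge2$, $d\ge3$, $N\ge N_0$, such that
\[
h\ge d^{cN},\qquad h\ge d^{(1/2-o(1))N}\ \text{ as }d\to\infty,\text{ uniformly in }n,
\]
and the following hold for both the greedy and the cyclic order.
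\begin{enumerate}[\upshape (a)]
\item $e^{-3ND}\le 1-\rho(n,d)\le e^{-h/20}$.
\item If $1\le\sigma\le2$ then $N^{-11}h^{2-\sigma}\le F_\sigma(n,d)\le 9N^3D^{2-\sigma}$.
\item If $0<\sigma<1$ then $\frac15e^{(1-\sigma)h/4}\le F_\sigma(n,d)\le\sigma^{-1}e^{3ND}$.
\end{enumerate}
The lower bounds in {\upshape(b)} and {\upshape(c)} hold for every order, even one chosen with knowledge of the tensor and of $\varepsilon$. For $d=3$ one can take $h\ge2^{n/24-2}$.
\end{theorem}

Since $\log D=\frac12N(\log d+\log64)$, the two sides match on the following scale.

\begin{corollary}
Assume that $n\ge2$ and $d\ge3$, and fix $1\le\sigma<2$ and $0<\sigma'<1$. For the greedy or the cyclic order, each of the numbers
\[
\log\log\frac1{1-\rho(n,d)},\qquad \frac{\log F_\sigma(n,d)}{2-\sigma},\qquad \log\log F_{\sigma'}(n,d)
\]
is $\Theta(N\log d)$ as $N\to\infty$, and is $(\frac12+o(1))N\log d$ as $d\to\infty$, uniformly in $n$.
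\end{corollary}

In particular, $2$ is the smallest exponent of $1/\varepsilon$ that is compatible with a constant polynomial in $n$, already for $d=3$. Moreover, geometric convergence may be invisible until the error is doubly exponentially small. For large $n$ we exhibit a scalable $3$-mode $0/1$ tensor, with sides at most $n$ and $O(n)$ ones, on which every order needs $1/(5\varepsilon)$ steps for all $\varepsilon$ between $\exp(-2^{\Omega(n)})$ and $2^{-O(n)}$. Nothing of this kind occurs for matrices, where $1/(1-\rho)$ is at most singly exponential in a power of $n$.

\subsection{Summary of the paper}
Section \ref{sec:upper} recalls earlier work and proves the upper bounds on the number of steps. Section \ref{sec:lower} contains the examples. We first encode an ill-conditioned linear system in a tensor $\cB$ whose scaling vectors have size $h$. The scaling of $\cB$ multiplies a certain empty cell by $2^{-h}$. We use this cell to build a block tensor $\cT$ with small integer entries that behaves like the matrix $\left(\begin{smallmatrix}1&1\\2^{-h}&1\end{smallmatrix}\right)$. The main work is to follow SA on $\cT$ from its standard starting point. A bound on ratios of scaling factors handles every order for a doubly exponential time. An invariant cone then shows that the greedy and the cyclic iterates stay slow forever. Finally we pass to $0/1$ entries without changing the errors. Appendix \ref{app:poly} gives an estimate for polyhedra, and Appendix \ref{app:bases} constructs the linear systems.

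\section{Upper bounds}\label{sec:upper}

\subsection{Earlier work}
For matrices, the bound of order $\varepsilon^{-2}$ comes from the decrease of relative entropy \cite{AWR17,CK18}. Bounds of order $\varepsilon^{-1}$ use in addition the size of the scaling vectors \cite{KLRS08,DGK18}, and Wang \cite{Wan26} proved that $E_k=O(1/k)$ even for matrices that are only asymptotically scalable. Lower bounds of order $\varepsilon^{-1}$ are given in \cite{KK93,He25}, for matrices that depend on $\varepsilon$. The geometric rate is governed by the second singular value of the scaled matrix \cite{Kni08}; see \cite{He26} for a global estimate.

For positive tensors a bound of order $\varepsilon^{-1}$ is in \cite{LHCJ22}. In \cite{Car22,KSP21} the number $1-\rho$ is bounded below, for fixed $d$, in terms of a power of the ratio of the extreme entries. These results do not allow zero entries.

The work closest to ours is that of Franks and Reichenbach \cite{FR21}. They construct $3$-mode tensors, with entries of $O(n)$ bits, all of whose very accurate scalings require exponentially long vectors $X$. Straszak and Vishnoi \cite{SV19} had earlier bounded the length of such vectors for general maximum entropy problems, and had used the matrices of Alon and Vu \cite{AV97} for a lower bound. We take from these papers the idea of forcing long scaling vectors by an ill-conditioned system. Length alone does not make the rate slow: He \cite{He26} gives matrices with scaling vectors of size $\Theta(n)$ and a constant spectral gap. We know of no earlier doubly exponential lower bound for SA. The upper bounds below combine the arguments of \cite{AWR17,DGK18} with Cramer's rule, in the spirit of \cite{SV19}.

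\subsection{Relative entropy}
In this section $d\ge2$, $n\ge2$, and $\cA$ is any scalable nonnegative tensor with sides at most $n$. Let $S$ be its support, $\cU\in\rU(P)$ its scaling, and $L=\log(\|\cA\|_1/\eta)$. We often use $n,d\le N$, $nd\le2N$, $n^d\le2^N$ and $D\ge8^N$. Put
\[
\langle P,X\rangle=\sum_j\langle\bp_j,\x_j\rangle,\qquad
\|X\|_*=\sum_j\|\x_j\|_\infty,\qquad \phi(t)=e^t-1-t .
\]
Note that
\begin{equation}\label{phi}
|t|\le\sqrt{2\phi(t)}+\phi(t).
\end{equation}
For $t\ge0$ this follows from $\phi(t)\ge t^2/2$. For $t<0$ it says that $(1-e^t)^2\le2\phi(t)$, which one checks by differentiation.

Denote by $\cK$ the Kullback--Leibler divergence. For a scaling $\cV$ of $\cA$ with $\|\cV\|_1=1$, called a \emph{probability scaling}, put $G(\cV)=\cK(\cU\|\cV)$ and $z_\omega=\log(v_\omega/u_\omega)$, $\omega\in S$. Then
\begin{equation}\label{Gup}
G(\cV)\le \cK(\cU\|\cV)+\cK(\cV\|\cU)=\sum_{\omega\in S}(v_\omega-u_\omega)z_\omega .
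\end{equation}
For every $Z$ we have
\begin{equation}\label{pair}
\sum_{\omega\in S}(v_\omega-u_\omega)Z(\omega)=\sum_j\langle\s_j(\cV)-\bp_j,\mathbf z_j\rangle\le E(\cV)\|Z\|_* .
\end{equation}
Suppose that $\cV$ and $\cV(Z)$ are probability scalings, and that $\cR\in\rU(P)$ is supported in $S$. Then $\cK(\cR\|\cV)-\cK(\cR\|\cV(Z))=\langle P,Z\rangle$, which does not depend on $\cR$. The choice $\cV(Z)=\cU$ gives
\begin{equation}\label{pyth}
\cK(\cR\|\cV)=\cK(\cR\|\cU)+G(\cV).
\end{equation}
Write $G_k=G(\cA_k)$, so that $G_0\le L$. The choice $\cV=\cA_k$, $\cV(Z)=\cA_{k+1}$ and Pinsker's inequality give, with $j=j_k$,
\begin{equation}\label{step}
G_k-G_{k+1}=\cK(\bp_j\|\s_j(\cA_k))\ge\tfrac12\|\s_j(\cA_k)-\bp_j\|_1^2=\tfrac12\|\cA_{k+1}-\cA_k\|_1^2 .
\end{equation}
Let $X_0=0$, and let $X_{k+1}$ be obtained by adding to column $j_k$ of $X_k$ the logarithms of the factors used in step $k$. Thus $\cA_k=\cA_0(X_k)$.

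\begin{lemma}\label{move}
\begin{enumerate}[\upshape (a)]
\item For every order, $\|X_{k+t}-X_k\|_*\le\sqrt{2nt\kappa}+n\kappa$, where $\kappa=G_k-G_{k+t}$.
\item For the greedy and the cyclic order, $E_k^2\le2d(G_k-G_{k+d})$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\y$ be the vector added in step $k$. The average of the numbers $e^{-y_i}$ is $1$, and the average of the $y_i$ is $G_k-G_{k+1}$. Hence the average of the nonnegative numbers $\phi(-y_i)$ is $G_k-G_{k+1}$. Now \eqref{phi} proves the case $t=1$. Sum over the steps and use the Cauchy--Schwarz inequality.

(b) For the greedy order this follows from \eqref{step}. In the cyclic order each marginal is exact for one of $\cA_{k+1},\ldots,\cA_{k+d}$. Hence $E_k\le\sum_{i=k}^{k+d-1}\|\cA_{i+1}-\cA_i\|_1$, and we apply \eqref{step} and the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Estimates of convergence}

\begin{lemma}\label{err}
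Let $\cV$ be a probability scaling of $\cA$.
\begin{enumerate}[\upshape (a)]
\item $\|\cV-\cU\|_\infty\le D\,E(\cV)$.
\item If $G(\cV)\le G_0$, then $G(\cV)\le2LD\,E(\cV)$, and all positive entries of $\cV$ and $\cU$ are at least $e^{-2LD}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Fix $\omega_0$ with $z_{\omega_0}\ne0$. Consider the system
\[
\operatorname{sign}(z_\omega)Z(\omega)\ge0\quad(\omega\in S),\qquad \operatorname{sign}(z_{\omega_0})Z(\omega_0)\ge1 .
\]
It is solvable, because $z_\omega$ itself has the form $Z(\omega)$. By Lemma \ref{cramer} it has a solution with $\|Z\|_*\le D$. For this solution all terms on the left of \eqref{pair} are nonnegative, and the term $\omega_0$ is at least $|v_{\omega_0}-u_{\omega_0}|$.

(b) Write $\cV=\cA_0(X)$. Since $v_\omega\le1$ and $\langle P,X\rangle=G_0-G(\cV)$, the point $X$ lies in the polyhedron
\[
X(\omega)\le L\quad(\omega\in S),\qquad \langle P,X\rangle\ge0 .
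\]
If $Z$ lies in its recession cone, then $Z(\omega)\le0$ on $S$ and $\sum u_\omega Z(\omega)\ge0$. So $Z(\omega)=0$ on $S$. A polyhedron is the sum of its recession cone and the convex hull of points chosen one from each minimal face \cite[Chapter 8]{Sch86}. By Lemma \ref{cramer} we may therefore assume that $\|X\|_*\le LD$. The same holds for $\cU$. Hence the positive entries are at least $e^{-L-LD}$, and $z_\omega=Z(\omega)$ with $\|Z\|_*\le2LD$. Combine \eqref{Gup} and \eqref{pair}.
\end{proof}

\begin{theorem}\label{upper}
Let $\gamma^{-1}=2dn^dD^2e^{2LD}$. For the greedy and the cyclic order, and all $t\ge1$,
\begin{gather}
G_{td}\le 8dL^2D^2/t,\label{Gt}\\
\ks\le\min\{2d^2L\varepsilon^{-2},\ 8d^2LD\varepsilon^{-1}+d\},\label{kup}\\
E_k^2\le2dL(1-\gamma)^{\lfloor k/d\rfloor}.\label{geo}
\end{gather}
\end{theorem}
\begin{proof}
Put $\kappa_k=G_k-G_{k+d}$. Lemmas \ref{move}(b) and \ref{err}(b) give $G_k^2\le8dL^2D^2\kappa_k$. Thus $1/G_k$ increases by at least $1/(8dL^2D^2)$ in $d$ steps, unless $G_k$ vanishes. This proves \eqref{Gt}.

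By Lemma \ref{move}(b), at most $2dL\varepsilon^{-2}$ multiples $k$ of $d$ have $E_k\ge\varepsilon$. This is the first bound in \eqref{kup}. Likewise, some $t'$ with $t\le t'<2t$ satisfies $E_{t'd}^2\le2dG_{td}/t\le(4dLD/t)^2$. Take $t=\lfloor4dLD/\varepsilon\rfloor+1$ to get the second bound.

Finally, $(v_\omega-u_\omega)z_\omega\le(v_\omega-u_\omega)^2/\min(u_\omega,v_\omega)$. So \eqref{Gup} and Lemma \ref{err} give $G_k\le n^dD^2e^{2LD}E_k^2\le\kappa_k/\gamma$. Hence $G_{k+d}\le(1-\gamma)G_k$. As $E_k^2\le2dG_k$, we obtain \eqref{geo}.
\end{proof}

For $d=2$ one can replace $D$ by $8n^4$ in Lemma \ref{cramer}, and hence in Lemma \ref{err} and Theorem \ref{upper}. It follows that $F_1(n,2)=n^{O(1)}$ and $1-\rho(n,2)\ge\exp(-n^{O(1)})$.

\section{Tensors with slow convergence}\label{sec:lower}

\subsection{Exchange forms}
Fix $2\le m\le n$ and $2\le l\le d$. We work with $d$-mode tensors whose first $l$ sides equal $m$ and whose other sides equal $1$. Let $\bar\imath$ be the cell whose first $l$ indices equal $i$. For distinct $i,i'\in[m]$ and nonempty $J\subseteq[l-1]$, the linear form
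\[
\lambda(X)=[i,i';J](X)=\sum_{j\in J}(x_{i,j}-x_{i',j})
\]
is called an \emph{exchange form}. Its negative is the exchange form $[i',i;J]$. Let $\omega(\lambda)$ be the cell with index $i$ in the modes of $J$ and index $i'$ in the modes of $[l]\setminus J$. Distinct forms have distinct cells, none of them diagonal, and
\begin{equation}\label{cell}
X(\omega(\lambda))=X(\bar\imath')+\lambda(X).
\end{equation}

The exchange forms span a space of dimension $\nu=(m-1)(l-1)\le N-1$. An \emph{exchange basis} is a basis $\lambda_1,\ldots,\lambda_\nu$ of this space that consists of exchange forms. Its \emph{height} $h\ge1$ is the largest absolute value of a coefficient in the expansion of an exchange form in this basis. Let $\deg i$ be the number of basis forms that involve the index $i$. The \emph{degree} of the basis is $\Delta=\max_i\deg i\le\nu$.

Fix an exchange basis. After reordering it, there is an exchange form $\mu$ whose coefficient at $\lambda_1$ equals $-h$. Define a tensor $\cW$ by
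\[
w_{\omega(\pm\lambda_r)}=1\quad(r\in[\nu]),\qquad w_{\bar\imath}=\Delta+1-\deg i\quad(i\in[m]),
\]
with all other entries zero. In each of the first $l$ modes, a basis form that involves $i$ puts exactly one of its two cells in slice $i$. Hence all these slices have sum $\Delta+1$, and
\[
2m\le\|\cW\|_1\le N^2,\qquad \cU:=\cW/\|\cW\|_1\in\rU(P).
\]
We also record the following fact:
\begin{equation}\label{rigid}
\text{if $X(\omega)=0$ on $\supp\cW$, then every column of $X$ is constant.}
\end{equation}
Indeed, by \eqref{cell} all exchange forms vanish at $X$, which settles the first $l-1$ columns. The diagonal cells then settle column $l$.

Choose $Y$ with $\lambda_1(Y)=\log2$, with $\lambda_r(Y)=0$ for $r\ge2$, and with $Y(\bar\imath)=0$ for all $i$. The last condition is met by adjusting column $l$. Put
\[
\cB=2\cW(-Y).
\]
So $\cB$ equals $2\cW$, except for the entry $1$ at $\omega(\lambda_1)$ and the entry $4$ at $\omega(-\lambda_1)$. Its entries are integers in $[0,2\Delta+2]$. It is scalable to $\cU$, and $\mu(Y)=-h\log2$.

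\begin{lemma}\label{far}
Assume that for some $t>0$ and $\xi\ge0$ one has
\[
\Bigl|\log\frac{b_\omega e^{X(\omega)}}{t\,w_\omega}\Bigr|\le\xi\qquad(\omega\in\supp\cW).
\]
Then $|\lambda(X-Y)|\le2\nu h\xi$ for every exchange form $\lambda$. If $\xi\le1/(12N)$, then $\mu(X)\le-h/2$.
\end{lemma}
\begin{proof}
The logarithm equals $(X-Y)(\omega)$ plus a constant. By \eqref{cell}, $|\lambda_r(X-Y)|\le2\xi$ for every $r$. Expand $\lambda$ in the basis. For the last claim note that $\log2-\frac16>\frac12$.
\end{proof}

\subsection{The exponent two}

\begin{theorem}\label{two}
Run SA on $\cB$ in any order. If $E_k\le1/(24N^5h)$, then $k\ge h^2/16$.
\end{theorem}
\begin{proof}
Write $\cA_k=\cU(Z)$, where $Z$ differs from $X_k-Y$ by a constant in one column. Let $\xi$ be the maximum of $|Z(\omega)|$ on $\supp\cW$. By Lemma \ref{far}, each of the first $l-1$ columns of $Z$ has oscillation at most $2\nu h\xi$. Also
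\[
z_{i,l}-z_{i',l}=Z(\bar\imath)-Z(\bar\imath')-[i,i';[l-1]](Z),
\]
so column $l$ has oscillation at most $2\xi+2\nu h\xi\le2Nh\xi$. The middle expression in \eqref{pair} does not change when we add constants to the columns. It is therefore at most $dNh\xi E_k$. The terms on the left of \eqref{pair} are nonnegative, and one of them is at least $N^{-2}\xi(1-e^{-\xi})$. Hence $1-e^{-\xi}\le N^4hE_k\le1/(24N)$, and so $\xi\le1/(12N)$. Lemma \ref{far} gives $\mu(X_k)\le-h/2$. In particular $k\ge1$.

On the other hand, $\|\cB\|_1=2\|\cW\|_1+1$ and $\sum u_\omega Y(\omega)=0$. Thus
\[
G_0=\log\frac{\|\cB\|_1}{2\|\cW\|_1}\le\frac1{4m}.
\]
Apply Lemma \ref{move}(a), with $m$ as the bound on the sides. We get $\|X_k\|_*\le\sqrt{k/2}+\frac14\le\sqrt k$. Hence $h/2\le|\mu(X_k)|\le2\sqrt k$.
\end{proof}

\subsection{A doubly exponential rate}
Choose two distinct modes $j',j''\in[d]$; they may have side $1$. In each of them replace every index $i$ by two copies $(i,1)$ and $(i,2)$. A tensor of the new format consists of four blocks of the old format. Block $\alpha\beta$ uses copy $\alpha$ in mode $j'$ and copy $\beta$ in mode $j''$. Let $\cE$ have the entry $1$ at $\omega(\mu)$ and zeros elsewhere. Define
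\[
\cT=\begin{pmatrix}\cB&\cB\\ \cE&\cB\end{pmatrix},\qquad
\bar\cU=\frac12\begin{pmatrix}\cU&0\\0&\cU\end{pmatrix}.
\]
The tensor $\bar\cU$ has uniform marginals, and its positive entries are at least $1/(2N^2)$. Given $X$ for the new format, let $X^{\alpha\beta}$ be its restriction to block $\alpha\beta$. Let $M_{\alpha\beta}(\cV)$ be the sum of the entries of $\cV$ in that block. Put $\tau=2^{-h/2}$.

\begin{lemma}\label{near}
The tensor $\cT$ is scalable. Let $\hat\cU$ be its scaling with uniform marginals, let $\cV$ be any probability scaling of $\cT$, and put $G(\cV)=\cK(\hat\cU\|\cV)$. Then
\begin{equation}\label{off}
M_{12}(\cV)+M_{21}(\cV)\le G(\cV)+\tau .
\end{equation}
If $G(\cV)+\tau\le10^{-3}N^{-4}$, then also
\begin{equation}\label{diag}
|\log(v_\omega/\bar u_\omega)|\le\frac1{12N}\qquad(\omega\in\supp\bar\cU).
\end{equation}
\end{lemma}
\begin{proof}
Let $\cO=\left(\begin{smallmatrix}0&\cU\\ \cE&0\end{smallmatrix}\right)$. Suppose that $X(\omega)=0$ on $\supp\bar\cU$. By \eqref{rigid}, $X^{11}$ and $X^{22}$ have constant columns. So $X(\omega)$ takes a constant value $t_{\alpha\beta}$ on each block, and $t_{12}+t_{21}=t_{11}+t_{22}=0$. Both nonzero blocks of $\cO$ have sum $1$, and therefore $\sum o_\omega X(\omega)=0$. By linear duality, some real tensor $\cR$ supported in $\supp\bar\cU$ has the same marginals as $\cO$. For small $t>0$ the tensor $\bar\cU+t(\cO-\cR)$ is nonnegative, has uniform marginals, and has the support of $\cT$. Hence $\cT$ is scalable.

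Scale all four blocks of $\cT$ by $Y$. By \eqref{cell} this multiplies $\cE$ by $2^{-h}$. Then multiply the second copies in mode $j''$ by $\tau$, and those in mode $j'$ by $1/\tau$. The result is
\[
\begin{pmatrix}2\cW&2\tau\cW\\ \tau\cE&2\cW\end{pmatrix}.
\]
Its normalization $\cV'$ satisfies $\cK(\bar\cU\|\cV')=\log(1+\tau/2+\tau/(4\|\cW\|_1))\le\tau$. Use \eqref{pyth} for $\cV'$ to get $\cK(\bar\cU\|\hat\cU)\le\tau$, and then for $\cV$ to get
\[
M_{12}(\cV)+M_{21}(\cV)+\sum_{\bar u_\omega>0}\bar u_\omega\,\phi\Bigl(\log\frac{v_\omega}{\bar u_\omega}\Bigr)=\cK(\bar\cU\|\cV)\le G(\cV)+\tau .
\]
This proves \eqref{off}. Under the additional assumption each value of $\phi$ above is at most $1/(500N^2)$, and \eqref{phi} gives \eqref{diag}.
\end{proof}

The next lemma says that block $12$ cannot lose its mass quickly, whatever happens in the other modes.

\begin{lemma}\label{ratio}
Run SA on $\cT$ in any order. Let $f_{i,\alpha}$ and $g_{i,\beta}$ be the scaling factors accumulated in modes $j'$ and $j''$ after $k$ steps. Then
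\[
f_{i,2}\le(k+1)f_{i,1},\qquad g_{i,1}\le(k+1)g_{i,2}\qquad\text{for all }i,
\]
and $M_{12}(\cA_k)\ge(1-M_{21}(\cA_k))/(2k+3)$.
\end{lemma}
\begin{proof}
We use induction on $k$. Initially all factors equal $1$, and steps in the other modes do not change them. For a cell $\omega$ of $\cB$, let $c_\omega$ be $b_\omega$ times the current factors of the other modes. After a step in mode $j'$ the slices $(i,1)$ and $(i,2)$ have equal sums. Discarding the contribution of $\cE$, we see that the new factors $f'$ satisfy
\[
f'_{i,1}\sum_{\omega_{j'}=i}c_\omega(g_{\omega_{j''},1}+g_{\omega_{j''},2})\ \ge\ f'_{i,2}\sum_{\omega_{j'}=i}c_\omega\, g_{\omega_{j''},2}.
\]
So $f'_{i,2}\le(k+2)f'_{i,1}$. Similarly, after a step in mode $j''$,
\[
g'_{i,2}\sum_{\omega_{j''}=i}c_\omega(f_{\omega_{j'},1}+f_{\omega_{j'},2})\ \ge\ g'_{i,1}\sum_{\omega_{j''}=i}c_\omega\, f_{\omega_{j'},1},
\]
so $g'_{i,1}\le(k+2)g'_{i,2}$. This completes the induction. Comparing the blocks entry by entry, we get $M_{11},M_{22}\le(k+1)M_{12}$, which gives the last claim.
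\end{proof}

\begin{theorem}\label{slow}
Assume that the sides of $\cT$ are at most $n$, that $h\ge N^3$, and that $N$ exceeds a suitable absolute constant. Run SA on $\cT$.
\begin{enumerate}[\upshape (a)]
\item For every order and every $\varepsilon\in[e^{-h/4},D^{-2}]$ one has $\ks\ge1/(5\varepsilon)$.
\item For the greedy and the cyclic order, $\liminf_{k\to\infty}E_k^{1/k}\ge1-e^{-h/20}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\theta=e^{-h/10}$. For large $N$ we have $\log D\le N^2$, and hence
\[
\tau\le\theta^3,\qquad \theta\le D^{-4},\qquad e^{-h/4}\le D^{-2}.
\]
Also $L\le\log(6N^2+4)\le N$ for $\cT$, and $D\ge8^N$ exceeds any fixed power of $N$.

(a) Assume that $E_k<\varepsilon$. Lemma \ref{err}(b) gives $G_k\le2N/D$, so \eqref{diag} holds for $\cA_k$. Write $\cA_k=\cT(X)$. By Lemma \ref{far}, $\mu(X^{11})\le-h/2$. The diagonal entries of $\cB$ are at least $1$ and the entries of $\cA_k$ are at most $1$. So $X^{11}(\bar\imath)\le0$ for all $i$, and \eqref{cell} gives $X^{11}(\omega(\mu))\le-h/2$. By Lemma \ref{ratio},
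\[
M_{21}=e^{X^{21}(\omega(\mu))}\le(k+1)e^{-h/2}\le(k+1)\varepsilon^2 .
\]
Both $M_{11}+M_{12}$ and $M_{11}+M_{21}$ are within $E_k/2$ of $1/2$. Using Lemma \ref{ratio} again,
\[
\varepsilon>E_k\ge M_{12}-M_{21}\ge\frac1{2k+3}-2(k+1)\varepsilon^2 .
\]
If $k<1/(5\varepsilon)$, then $2k+3\le1/(2\varepsilon)$, and the right side is at least $3\varepsilon/2$. This is a contradiction.

(b) Let $\xi_k$ be the largest absolute value of the logarithm of a ratio of corresponding positive entries of $\cA_k$ and $\hat\cU$. Put $\kappa_k=G_k-G_{k+d}$. We show that the iterates enter the cone $\sqrt{G_k}\le3\theta\xi_k$, that they stay in it, and that inside it $\xi_k$ decreases very slowly.

Let $k_0=d\lceil8dN^2D^2\theta^{-2}\rceil\le D^3\theta^{-2}$. By \eqref{Gt}, $G_k\le\theta^2$ for $k\ge k_0$. From \eqref{off} and Lemma \ref{ratio},
\[
M_{12}(\cA_{k_0})\ge\frac1{2(2k_0+3)}\ge\frac{\theta^2}{10D^3}\ge e\,\theta^3\ge e\,M_{12}(\hat\cU).
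\]
Hence $\xi_{k_0}\ge1$, and $\sqrt{G_{k_0}}\le\theta\xi_{k_0}$.

Let $k\ge k_0$. We split the sum in \eqref{Gup}, for $\cV=\cA_k$ and the limit $\hat\cU$, into two parts. In the diagonal blocks all positive entries of both tensors are at least $1/(4N^2)$, by \eqref{diag}. By Lemma \ref{err}(a), each such term is at most $4N^2D^2E_k^2$. In the other two blocks we use $(v_\omega-\hat u_\omega)z_\omega\le(v_\omega+\hat u_\omega)\xi_k^2$. By \eqref{off} these entries of the two tensors add up to at most $\theta^2+2\tau\le2\theta^2$. Together with Lemma \ref{move}(b) this yields
\begin{equation}\label{split}
G_k\le4N^2n^dD^2E_k^2+2\theta^2\xi_k^2\le D^4\kappa_k+2\theta^2\xi_k^2 .
\end{equation}
Lemma \ref{move}(a) gives
\begin{equation}\label{drift}
\xi_{k+d}\ge\xi_k-\sqrt{2nd\kappa_k}-n\kappa_k\ge\xi_k-2N\sqrt{\kappa_k}.
\end{equation}

Suppose now that $\sqrt{G_k}\le3\theta\xi_k$. Since $\kappa_k\le G_k$, we get from \eqref{drift}
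\begin{equation}\label{decay}
\xi_{k+d}\ge(1-6N\theta)\xi_k\ge\tfrac23\xi_k .
\end{equation}
We claim that $\sqrt{G_{k+d}}\le3\theta\xi_{k+d}$. If $\sqrt{G_k}\le2\theta\xi_k$, this follows from \eqref{decay} and $G_{k+d}\le G_k$. Otherwise \eqref{split} gives $G_k\le2D^4\kappa_k$, and so
\[
\sqrt{G_k}-\sqrt{G_{k+d}}\ge\frac{\kappa_k}{2\sqrt{G_k}}\ge\frac{\sqrt{\kappa_k}}{3D^2}\ge6N\theta\sqrt{\kappa_k}.
\]
Then $\sqrt{G_{k+d}}\le3\theta(\xi_k-2N\sqrt{\kappa_k})\le3\theta\xi_{k+d}$ by \eqref{drift}. This proves the claim.

By induction $\xi_{k_0+td}\ge(1-6N\theta)^t$ for all $t\ge0$. Given $k\ge k_0$, let $k'$ be the first number of the form $k_0+td$ with $k'\ge k$. Lemma \ref{err}(b) and Pinsker's inequality give
\[
2ND\,E_k\ge G_k\ge G_{k'}\ge\tfrac12\|\cA_{k'}-\hat\cU\|_\infty^2\ge\tfrac12e^{-4ND}\xi_{k'}^2 .
\]
Therefore $\liminf E_k^{1/k}\ge(1-6N\theta)^{2/d}\ge1-6N\theta\ge1-\sqrt\theta$.
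\end{proof}

\subsection{Passing to $0/1$ entries}

\begin{lemma}\label{lift}
Let $q,t\ge2$, and let $\cA$ be a scalable tensor with integer entries in $[0,q^{t-1}]$. Choose $t$ of its modes. There is a scalable $0/1$ tensor $\cA'$ whose sides are $q$ times larger in the chosen modes and unchanged in the others, with the following property. For every order, every $k$ and every $j$, the errors of $\cA_k$ and $\cA'_k$ in mode $j$ are equal.
\end{lemma}
\begin{proof}
The group $\Z_q$ acts on $\Z_q^t$ by adding the same element to all coordinates. There are $q^{t-1}$ orbits. Each has exactly one element with a prescribed value in a prescribed coordinate. For each cell $\omega$ let $\Gamma_\omega$ be a union of $a_\omega$ orbits. In the chosen modes replace the index set by its product with $\Z_q$. The new cells are the pairs $(\omega,\mathbf c)$ with $\mathbf c\in\Z_q^t$. Let $\cA'$ be the indicator of the pairs with $\mathbf c\in\Gamma_\omega$.

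For a scaling $\cV$ of $\cA$, let $\cV'$ have the entry $v_\omega/(qa_\omega)$ at each such pair. This is a scaling of $\cA'$. Its marginal in a chosen mode arises by splitting each coordinate of $\s_j(\cV)$ into $q$ equal parts, and its other marginals are those of $\cV$. So the map $\cV\mapsto\cV'$ preserves the error in each mode and commutes with each step of SA. It also sends $\cA_0$ to $\cA'_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We begin with the upper bounds on the number of steps. For $\cA\in\mathrm S(n,d)$ we have $L\le N\log2$. Hence $2d/\gamma\le D^4e^{(2\log2)ND}\le e^{2ND}$, and \eqref{geo} gives
\[
E_k\le3N\exp(-e^{-2ND}k).
\]
So $1-\rho\ge e^{-3ND}$ and $\ks\le1+e^{2ND}\log(3N/\varepsilon)$. As $\varepsilon^\sigma\log(1/\varepsilon)\le1/\sigma$, the upper bound in (c) follows. By \eqref{kup}, $\ks$ is at most $2N^3\varepsilon^{-2}$ and at most $9N^3D\varepsilon^{-1}$. The geometric mean of these bounds with weights $\sigma-1$ and $2-\sigma$ gives the upper bound in (b).

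For the examples we have two choices of parameters.

\emph{Large $n$.} Assume that $n\ge40$. Let $l=3$, $r=\lfloor(n-16)/24\rfloor$ and $m=3r+2$. Lemma \ref{bases}(a) gives a basis of degree at most $4$ and height at least $2^r\ge2^{n/24-2}$. Take $j'=1$, $j''=2$. The entries of $\cB$ and $\cT$ are at most $10$, so Lemma \ref{lift} applies to the first three modes with $q=4$. The resulting sides are at most $8m\le n$.

\emph{Large $d$.} Let $t=\lceil\log_2d\rceil+3$, $l=d-t-2$ and $m=n$. Lemma \ref{bases}(b) and \eqref{AV} give a basis of height at least $\chi(l-3)^{n-1}=d^{(1/2-o(1))N}$, where $o(1)$ depends only on $d$. Take for $j',j''$ two of the modes of side $1$. The entries of $\cB$ and $\cT$ are at most $2N\le n^{t-1}$, so Lemma \ref{lift} applies to the other $t$ modes of side $1$ with $q=n$. The resulting sides are $1$, $2$ or $n$.

Let $h$ be the larger of the heights that are available. The second choice gives $h\ge d^{N/4}$ once $d$ is at least an absolute constant $d_0$. For $3\le d<d_0$ and large $N$, the first choice gives $h\ge d^{cN}$. In particular $h\ge N^3$ for $N\ge N_0$.

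By Lemma \ref{lift}, the conclusions of Theorems \ref{two} and \ref{slow} hold for tensors in $\mathrm S(n,d)$. Theorem \ref{slow}(b) completes the proof of (a). Theorem \ref{two} with $\varepsilon=1/(24N^5h)$ gives $F_\sigma\ge h^{2-\sigma}/(9216N^{10})$ for $\sigma\le2$, which completes (b). Theorem \ref{slow}(a) with $\varepsilon=e^{-h/4}$ completes (c).
\end{proof}

\subsection{Concluding remarks}
Friedland states his results for equal sides. Repeating every slice of a mode the same number of times does not change the errors. So in the first family above all sides can be made equal to $8m$. In the second they can be made equal to $n$ when $n$ is even.

For tensors with zeros, the selection and stopping rules of \cite[Section 3.6]{Fri20} apply a projection to the residual $\s_j(\cA_k)-\bp_j$. The projection leaves the residual unchanged if it is orthogonal to the $j$th column of every $X$ that has columns of mean zero and satisfies $X(\omega)=0$ on the support. For $\cB$ and $\cT$ the only such $X$ is $0$, by \eqref{rigid} and, for $\cT$, the presence of block $12$. For the $0/1$ tensors, the average of such an $X$ over the translations of Lemma \ref{lift} and the permutations of repeated slices is therefore $0$. The residuals are invariant under these symmetries, so they are orthogonal to $X$. Hence on our examples Friedland's algorithm is exactly the greedy SA, and the lower bounds apply to it.

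For fixed $d$ we have not determined the constant in $\log\log\frac1{1-\rho(n,d)}=\Theta(n)$. It would be interesting to find it for $d=3$.

\begin{thebibliography}{99}
\bibitem{AV97} N. Alon and V. H. Vu, Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs, \emph{J. Combin. Theory Ser. A} 79 (1997), 133--160.
\bibitem{AWR17} J. Altschuler, J. Weed and P. Rigollet, Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration, \emph{NIPS} 2017.
\bibitem{BR89} R. B. Bapat and T. E. S. Raghavan, An extension of a theorem of Darroch and Ratcliff in loglinear models and its application to scaling multidimensional matrices, \emph{Linear Algebra Appl.} 114/115 (1989), 705--715.
\bibitem{Car22} G. Carlier, On the linear convergence of the multimarginal Sinkhorn algorithm, \emph{SIAM J. Optim.} 32 (2022), 786--794.
\bibitem{CK18} D. Chakrabarty and S. Khanna, Better and simpler error analysis of the Sinkhorn--Knopp algorithm for matrix scaling, arXiv:1801.02790.
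\bibitem{DGK18} P. Dvurechensky, A. Gasnikov and A. Kroshnin, Computational optimal transport: complexity by accelerated gradient descent is better than by Sinkhorn's algorithm, \emph{ICML} 2018.
\bibitem{FL89} J. Franklin and J. Lorenz, On the scaling of multidimensional matrices, \emph{Linear Algebra Appl.} 114/115 (1989), 717--735.
\bibitem{FR21} C. Franks and P. Reichenbach, Barriers for recent methods in geodesic optimization, arXiv:2102.06652.
\bibitem{Fri11} S. Friedland, Positive diagonal scaling of a nonnegative tensor to one with prescribed slice sums, \emph{Linear Algebra Appl.} 434 (2011), 1615--1619.
\bibitem{Fri20} S. Friedland, Tensor optimal transport, distance between sets of measures and tensor scaling, arXiv:2005.00945, version of July 2021.
\bibitem{Has94} J. H{\aa}stad, On the size of weights for threshold gates, \emph{SIAM J. Discrete Math.} 7 (1994), 484--492.
\bibitem{He25} K. He, Phase transition of the Sinkhorn--Knopp algorithm, arXiv:2507.09711.
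\bibitem{He26} K. He, Global Sinkhorn convergence and spectral stability of matrix scaling, arXiv:2611.08963.
\bibitem{KK93} B. Kalantari and L. Khachiyan, On the rate of convergence of deterministic and randomized RAS matrix scaling algorithms, \emph{Oper. Res. Lett.} 14 (1993), 237--244.
\bibitem{KLRS08} B. Kalantari, I. Lari, F. Ricca and B. Simeone, On the complexity of general matrix scaling and entropy minimization via the RAS algorithm, \emph{Math. Program.} 112 (2008), 371--401.
\bibitem{Kni08} P. A. Knight, The Sinkhorn--Knopp algorithm: convergence and applications, \emph{SIAM J. Matrix Anal. Appl.} 30 (2008), 261--275.
\bibitem{KSP21} V. Kostic, S. Salzo and M. Pontil, Convergence of batch Greenkhorn for regularized multimarginal optimal transport, arXiv:2112.00838.
\bibitem{LHCJ22} T. Lin, N. Ho, M. Cuturi and M. I. Jordan, On the complexity of approximating multimarginal optimal transport, arXiv:1910.00152.
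\bibitem{Sch86} A. Schrijver, \emph{Theory of Linear and Integer Programming}, Wiley, 1986.
\bibitem{SV19} D. Straszak and N. K. Vishnoi, Maximum entropy distributions: bit complexity and stability, \emph{COLT} 2019.
\bibitem{Wan26} G. Wang, Sharp $O(1/k)$ convergence rate for the Sinkhorn algorithm via a local analysis, arXiv:2606.28973.
\end{thebibliography}

\appendix

\section{An estimate for polyhedra}\label{app:poly}

\begin{lemma}\label{cramer}
Assume that all sides are at most $n$. Let $Q$ be a nonempty polyhedron defined by finitely many inequalities of the forms $\pm X(\omega)\le b$ and $\pm\langle P,X\rangle\le b$, in each of which $|b|\le\beta$. Then every minimal face of $Q$ contains a point with $\|X\|_*\le\beta D$. For $d=2$ one can replace $D$ by $8n^4$.
\end{lemma}
\begin{proof}
All these linear forms vanish when the columns of $X$ are constants that add up to zero. So their rank is at most $dn-(d-1)=N+1$. A minimal face is the solution set of $r\le N+1$ linearly independent equations taken from the system. Choose a nonsingular $r\times r$ submatrix of their coefficient matrix, and set the other variables equal to zero.

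Every row of this submatrix has Euclidean norm at most $\sqrt d$. By Hadamard's inequality the cofactors are at most $d^{N/2}$ in absolute value. At most one row is not integral, and it becomes integral when multiplied by $n_1\cdots n_d$. So the determinant is at least $n^{-d}$ in absolute value. Cramer's rule gives
\[
\|X\|_*\le\sum_{i,j}|x_{i,j}|\le\beta(N+1)^2n^dd^{N/2}\le\beta\,8^Nd^{N/2}=\beta D .
\]
For $d=2$ the forms $X(\omega)$ are the rows of a totally unimodular matrix, and the row $P$ has $\ell_1$ norm $2$. Hence the cofactors are at most $2$, and the bound becomes $\beta(2n)^2\cdot n^2\cdot2$.
\end{proof}

\section{Exchange bases of large height}\label{app:bases}

Let $\chi(t)$ be the largest absolute value of an entry of the inverse of an invertible $t\times t$ matrix with entries $0$ and $1$. Alon and Vu \cite{AV97}, extending a construction of H{\aa}stad \cite{Has94}, proved that
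\begin{equation}\label{AV}
\chi(t)=t^{(1/2+o(1))t}\qquad(t\to\infty).
\end{equation}

\begin{lemma}\label{bases}
\begin{enumerate}[\upshape (a)]
\item Let $l=3$ and $m=3r+2$, where $r\ge1$. There is an exchange basis of degree at most $4$ and height at least $2^r$.
\item Let $l\ge4$ and $m\ge2$. There is an exchange basis of height at least $\chi(l-3)^{m-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
In each case we list $\nu=(m-1)(l-1)$ exchange forms whose values determine the first $l-1$ columns of $X$ up to additive constants. Such forms are a basis. We then give an $X$ at which the first form equals $1$ and the others vanish. The value at $X$ of any exchange form is its coefficient at the first basis element.

(a) Name the indices $a_0,\ldots,a_r$, $b_0,\ldots,b_r$, $c_0,\ldots,c_{r-1}$. Take the forms $[a_0,b_0;\{1\}]$ and $[a_0,b_0;\{1,2\}]$, and for $0\le i<r$ the six forms
\begin{align*}
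&[c_i,a_i;\{1\}],&&[a_{i+1},a_i;\{2\}],&&[b_{i+1},b_i;\{1\}],\\
&[c_i,b_i;\{2\}],&&[a_{i+1},c_i;\{1,2\}],&&[b_{i+1},c_i;\{1,2\}].
\end{align*}
Each index occurs in at most four forms. Associate with an index $u$ the point $(x_{u,1},x_{u,2})$ of the plane. Once the point of $b_0$ is fixed, the values of the forms determine the points of $a_0,c_0,a_1,b_1,c_1,\ldots$ one after another. Place $a_i$ at $(2^i,0)$, $b_i$ at $(0,2^i)$ and $c_i$ at $(2^i,2^i)$. Then the first form equals $1$, all the others vanish, and $[a_r,b_r;\{1\}]$ equals $2^r$.

(b) Let $t=l-3$, and let $H$ be an invertible $t\times t$ matrix with entries $0$ and $1$ such that $|(H^{-1})_{11}|=\chi(t)$. Put $y_{i,j}=x_{i,j}-x_{m,j}$ for $i\in[m-1]$, and $y_{0,j}=0$. Let $j(i)=t+1$ for odd $i$ and $j(i)=t+2$ for even $i$. For $i=1,\ldots,m-1$ take the $t+2$ exchange forms
\[
y_{i,j(i)}-y_{i-1,j(i)},\qquad
\sum_{j=1}^tH_{uj}y_{i,j}+\delta_{u1}\,y_{i,j(i)}\quad(u\in[t]),\qquad
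y_{i,1}+y_{i,j(i+1)} .
\]
Given the values $y_{i-1,j}$, these forms determine first $y_{i,j(i)}$, then $y_{i,1},\ldots,y_{i,t}$, and then $y_{i,j(i+1)}$. Suppose that the first form $y_{1,j(1)}$ equals $1$ and all the others vanish. Then
\[
y_{i,j(i+1)}=-y_{i,1}=(H^{-1})_{11}\,y_{i,j(i)},\qquad y_{i,j(i)}=y_{i-1,j(i)}\quad(\text{the latter for }i\ge2).
\]
Hence the exchange form $y_{m-1,j(m)}$ has absolute value $\chi(t)^{m-1}$.
\end{proof}

\end{document}
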